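# Vanishing Spaces of Arbitrary Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reconstruction algorithms for depth-3 circuits count and compute the subspaces of small codimension on which the input polynomial vanishes. They do this using rank bounds and other special properties of the circuit. We ask how much of this theory needs a circuit, and show that its main conclusions hold, in stronger form, for every polynomial.

Let $f$ be a nonzero form of degree $d$ in $n$ variables. We show that a random restriction to $r^2+2$ variables induces a bijection on maximal vanishing spaces of codimension at most $r$. In characteristic $0$ or greater than $d$, the maximal vanishing spaces of codimension $r$ form at most $C_r d^r$ irreducible families. The exponent is optimal, the constant does not depend on $n$, and the hypersurface may have arbitrary singularities. Finally, for constant $r$, all the isolated ones can be found in randomized polynomial time from black-box access to $f$.

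For $\Sigma\Pi\Sigma(k)$ circuits, Saraf, Shringi and Varadarajan bounded a subclass of these spaces by $O(d^{2kr^2})$ and computed a smaller subclass in quasi-polynomial time.

## 1 Introduction

A *vanishing space* of a polynomial $f$ is a linear subspace on which $f$ is identically zero. In codimension one, vanishing spaces correspond to linear factors, and three facts hold for every form of degree $d$. Linear factors are preserved exactly by a random restriction to three variables, there are at most $d$ of them, and they can be found from a black box in polynomial time. In higher codimension, vanishing spaces can move in continuous families, and none of these facts has an evident analogue.

**Vanishing spaces in reconstruction** A sum of $k$ products of linear forms vanishes when one factor of each product is set to zero, so its vanishing spaces carry information about the circuit. This was exploited for $k=2$ by Sinha [Sin16, Sin22], for $k=3$ by Saraf and Shringi [SS25], and for all constant $k$ by Saraf, Shringi and Varadarajan [SSV25].

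The last paper considers the set $\mathcal S'_r(f)$ of maximal vanishing spaces of codimension $r$ whose kernels contain no *crashing space* of dimension at most $r-2$. For circuits of high rank, it proves $|\mathcal S'_r(f)|=O(d^{2kr^2})$. It then computes a subset of $\mathcal S'_r(f)$ in quasi-polynomial time, by restricting to $\mathrm{poly}(\log d)$ variables and gluing the results. The count, the analysis of the restriction and the algorithm all use the circuit. Our question is whether any of them has to.

**Linear spaces on hypersurfaces** The flecnode polynomial of Salmon shows that a complex surface of degree $d$ in $\mathbb P^3$ with no ruled component has $O(d^2)$ lines. See [Kol15, BR23] for modern treatments, and [PRS24] for the different behaviour in small characteristic. For planes on smooth hypersurfaces in $\mathbb P^5$, Patel, Riedl, Smith and Tseng [PRST22] proved a bound of $O(d^4)$, which Beheshti and Mukhopadhyay [BM26] recently improved to $O(d^3)$.

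All these results have $n=2r$. In reconstruction, $n$ is unbounded while $r$ is fixed. Once $n>2r$, every hypersurface of degree at least two with a vanishing space of codimension $r$ is singular.

**Slice rank and restrictions** The least codimension of a vanishing space is the *slice rank* of $f$. By Draisma's noetherianity theorem [Dra19], having slice rank at most $r$ can be tested on restrictions to some number $n_0(d,r)$ of variables. That theorem gives no bound, and cubics of slice rank two were a guiding example in [BDV24]. Flavi, Gesmundo, Oneto and Ventura [FGOV25] proved that 14 variables suffice in this case, and conjectured that 5 do. There are also restriction theorems that preserve rank only approximately, such as [BC23].

**Our result (informal):** *For every constant $r$, all three facts about linear factors extend to vanishing spaces of codimension $r$, with no assumption on how the polynomial is computed.*

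**Some definitions** Throughout, $K$ is an algebraically closed field, $V=K^n$, and $f$ is a nonzero form of degree $d\ge1$ on $V$ with zero set $X$. For $1\le r<n$, let $\mathcal V_r(f)$ be the set of vanishing spaces of codimension $r$. It is closed in the Grassmannian. As in [SSV25], let $\mathcal S_r(f)\subseteq\mathcal V_r(f)$ consist of the *maximal* ones, that is, those in no larger vanishing space. This subset is open, because its complement is the image of a projective variety of flags.

A *family* is an irreducible component of $\mathcal S_r(f)$. A vanishing space is *rigid* if it is an isolated point of $\mathcal V_r(f)$. A non-maximal space can move inside a larger one, so the rigid spaces are exactly the families with one member.

### 1.1 Our Results

The first theorem holds in every characteristic. The number of variables that it keeps is independent of the degree.

**Theorem 1.1 (Restriction).** *Let $r<m\le n$. There is a nonzero polynomial of degree at most $(2d+2r)^{3n^2+2}$ on the space of linear maps $A:K^m\to V$ with the following property. If it does not vanish at $A$, then $g=f\circ A$ is nonzero, and for every $1\le j\le r$:*

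1. *If $m\ge\binom{r+2}2$, then $A$ maps every $M\in\mathcal V_j(g)$ into a vanishing space of $f$ of codimension at most $j$. In particular, $f$ has slice rank at most $r$ if and only if $g$ does.*
2. *If $m\ge r^2+2$, then $L\mapsto A^{-1}(L)$ is a homeomorphism from $\mathcal S_j(f)$ onto $\mathcal S_j(g)$.*

**Theorem 1.2 (Counting).** *For every $r$ there is a constant $C_r$ such that the following holds for all $n$, $d$ and $f$. If $\operatorname{char}K$ is $0$ or greater than $d$, then $\mathcal S_r(f)$ consists of at most $C_rd^r$ rigid spaces and at most $C_rd^{r-1}$ families of positive dimension.*

In the next theorem, $\mathbb F$ is $\mathbb Q$ or any finite field, and $K=\overline{\mathbb F}$. Over $\mathbb Q$, the coefficients of $f$ are integers of at most $b$ bits. Over a finite field, $b=\log|\mathbb F|$, and the black box may be queried over an extension of polynomial degree.

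**Theorem 1.3 (Computing).** *There is a randomized algorithm that, given $r$ and black-box access to a nonzero form $f\in\mathbb F[x_1,\dots,x_n]$ of degree $d\ge2$, runs in time $\mathrm{poly}(n,b)\cdot d^{\mathrm{poly}(r)}$ and does the following with probability $1-o(1)$.*

1. *It lists all rigid vanishing spaces of $f$ of codimension at most $r$.*
2. *It decides whether the slice rank of $f$ over $K$ is at most $r$, and if so outputs a vanishing space of least codimension.*

Spaces are output, up to conjugacy, as linear equations over explicit finite extensions of $\mathbb F$.

For $r=2$, Theorem 1.1 keeps six variables. For slice rank we can save one more, which gives the value predicted in [FGOV25].

**Corollary 1.4.** *In characteristic $0$, a form of any degree in $n\ge5$ variables has slice rank at most two if and only if its general restriction to five variables does.*

**Remark 1.5 (Tightness).** The exponent $r$ in Theorem 1.2 is optimal. The theorem fails for $r\ge2$ when the characteristic is $d-1$, where there can be $\Omega(d^{r^2})$ rigid spaces. In every characteristic, the number of families is $O_r(d^{2r^3})$. These claims are proved in Section 5.4. Our constant $C_r$ is very large, and we do not estimate it.

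**Remark 1.6 (Depth-3 circuits).** Over $\mathbb C$, the spaces counted in [SSV25, Theorem 4.1] are all rigid (Claim 6.1). So Theorem 1.2 improves $O(d^{2kr^2})$ to $O_r(d^r)$, and Theorem 1.3 produces a list containing all of $\mathcal S'_r(f)$. We do not revisit the other steps of the reconstruction algorithm.

**Outline of the paper** Section 2 describes the proofs and the earlier ideas that they use. Section 3 states the results that we quote. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6 respectively.

## 2 Proof Overview

### 2.1 Restricting to few variables

Build a tuple of vectors spanning a vanishing space, one vector at a time. Let $c_j$ be the number of conditions on the $j$th vector. The sequence $c_j$ is nondecreasing. We show that if it ever repeats a value $c$, then the whole tuple lies in a vanishing space of codimension $c$.

If there is no repeat at a value at most $r$, then all vectors after the first $r$ cost at least $r+1$ conditions each. A vanishing space of codimension $r$ in a general restriction can afford only $r$ conditions per vector. This is a contradiction once the tuple has more than $\binom{r+1}2$ vectors. Related dimension counts appear in work on varieties with many linear spaces [Seg48, Rog94], and in the Grassmannian technique of Riedl and Yang [RY22].

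### 2.2 Counting families

After restricting, we may assume that $n$ is bounded in terms of $r$. We would like to cut $X$ repeatedly by polynomials of degree $O(d)$, keeping all rigid spaces, until they become components. There are two obstacles.

First, an intermediate variety $Y$ may be cut out with very high multiplicity, so derivatives of its equations tell us nothing. We use Frobenius to find generically reduced equations whose degree is only a constant factor larger. The degree estimate is the one used for test ideals in [BMS08], and statements of this kind go back to [CP99]. From these equations we build a flecnode polynomial for $Y$, in the spirit of Guth and Zahl [GZ18]. This needs a version, valid in characteristic greater than $d$, of Landsberg's theorem that boundedly many derivatives detect lines through a general point [Lan99]. We prove it by the multiplicity argument familiar from zero estimates [Phi86].

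Second, a component produced by a cut need not be a component of any system of degree $O(d)$, so we may be unable to cut it cheaply. In that case we move back up to a larger variety of much smaller degree. Comparisons of Hilbert functions are used similarly by Amoroso and Viada [AV09], Martínez [Mar15] and Walsh [Wal20]. A suitable choice of degree scales makes the gain from moving up exceed the cost of cutting down again.

### 2.3 Computing

We follow the restrict, solve and glue scheme of [Sin22, SS25, SSV25]. Theorem 1.1 guarantees that every maximal space found in the restriction extends uniquely along each remaining coordinate. So there is no need to locate or avoid crashing spaces.

## 3 Preliminaries

**Notation** "General" means "in some dense Zariski open set". We write $I(Y)$ for the ideal of $Y$. A *cone* is a closed subset of $V$ stable under scaling. Its degree and its Hilbert function $H_Y$ are those of the corresponding projective variety. An irreducible cone is *$D$-defined* if it is an irreducible component of the common zero set of some forms of degree at most $D$.

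**Lemma 3.1 (Bézout inequality [Hei83]).** *Call the sum of the degrees of all components of a closed set its total degree. A subset of $K^N$ cut out by polynomials of degree at most $\delta$ has total degree at most $\delta^N$. Taking the closure of a linear projection does not increase total degree. A proper closed subset of total degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.*

**Theorem 3.2 ([Cha89]; [CP99, Corollaire 3]).** *Let $Y\subset V$ be an irreducible cone of codimension $j<n$, and put $e=n-1-j$. Then $H_Y(\nu)\le\binom{\nu+e}{e}\deg Y$ for all $\nu\ge1$. If $Y$ is $D$-defined and $\nu>j(D-1)$, then*
$$H_Y(\nu)\ge\binom{\nu-j(D-1)+e}{e}\deg Y.$$

**Lemma 3.3 (Effective Nullstellensatz [Kol88]).** *There is a positive integer $\mu(n,t)$ such that, over any field $\kappa$, if $J\subseteq\kappa[v_1,\dots,v_n]$ is generated in degree at most $t$ and $u\in\sqrt J$, then $u^{\mu(n,t)}\in J$.*

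**Theorem 3.4 ([Chi86, Gri86]).** *Consider equations of degree at most $d$, where $d\ge2$, in $N$ variables over an explicitly given number field or finite field. Their zero set can be decomposed into irreducible components in randomized time polynomial in the input size and $d^{\mathrm{poly}(N)}$. In particular, in this time one can find a solution if there is one, and list all isolated solutions up to conjugacy.*

The next result is used only for Corollary 1.4.

**Theorem 3.5 ([Seg48]; see [Rog94]).** *In characteristic $0$, an irreducible projective variety of dimension $N\ge3$ that contains a $(2N-3)$-dimensional family of lines is a linear space, a quadric, or the union of a one-parameter family of linear spaces of dimension $N-1$.*

## 4 Restricting to few variables

In this section the characteristic is arbitrary.

### 4.1 Tuples that span a vanishing space

Let $X^{[\ell]}\subseteq V^\ell$ be the closed set of tuples on whose span $f$ vanishes. Call $Z\subseteq X^{[\ell]}$ *stable* if it is closed, irreducible and invariant under $\mathrm{GL}_\ell$. Components of $X^{[\ell]}$ are stable, since $\mathrm{GL}_\ell$ is connected. By density, a stable set is mapped into itself by every $\ell\times\ell$ matrix.

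Fix a stable $Z$, and let $Z_j$ be its projection to the first $j$ vectors, with $Z_0$ a point. Since $Z_j=\{v:(v,0)\in Z\}$, it is closed and irreducible. For $v\in Z_{j-1}$, put
$$Y_v=\{w\in V:(v,w)\in Z_j\}\subseteq X.$$
For general $v$, all components of $Y_v$ have the same codimension $c_j$ in $V$, and $\operatorname{codim}Z=c_1+\dots+c_\ell$. We have $Y_{(v,w)}\subseteq Y_v$, and therefore
$$1\le c_1\le c_2\le\dots\le c_\ell .$$

**Lemma 4.1.** *If $c_j=c_{j+1}=c$ for some $j<\ell$, then every tuple in $Z$ lies in a vanishing space of codimension $c$.*

*Proof.* Choose a dense open $U\subseteq Z_j$ such that, for $(v,w)\in U$, both $Y_v$ and $Y_{(v,w)}$ have pure codimension $c$. Fix $(v,w)\in U$ and a component $Y$ of $Y_{(v,w)}$. By dimension, $Y$ is also a component of $Y_v$.

By stability, the map $(\lambda,\lambda',u)\mapsto\lambda u+\lambda'w$ sends $K^2\times Y$ into $Y_{(v,w)}$. Its image is irreducible and contains $Y$, so it equals $Y$. Thus
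$$w\in Y\quad\text{and}\quad Y+Kw\subseteq Y.\tag{1}$$

Consider the $w'\in Y$ such that $(v,w')\in U$ and $w'$ lies on no other component of $Y_v$. They form a dense subset of $Y$, since $w\in Y$ and $(v,w)\in U$. For such a $w'$, the argument above shows that each component of the nonempty set $Y_{(v,w')}$ is a component of $Y_v$ containing $w'$. So it is $Y$, and (1) gives $Y+Kw'\subseteq Y$. By density this holds for all $w'\in Y$. Hence $Y$ is a linear subspace.

We have shown that $Y_{(v,w)}$ is a finite union of vanishing spaces of codimension $c$. Now take $z\in Z$ with $(z_1,\dots,z_j)\in U$. By stability, $\operatorname{span}(z)\subseteq Y_{(z_1,\dots,z_j)}$. The span is irreducible, so it lies in one of these spaces. Lying in a member of $\mathcal V_c(f)$ is a closed condition, because $\mathcal V_c(f)$ is projective. It therefore holds for every $z\in Z$. □

**Corollary 4.2.** *Let $r\ge0$. If $Z$ is stable and $\operatorname{codim}Z<(r+1)\ell-\binom{r+1}2$, then every tuple in $Z$ lies in a vanishing space of codimension at most $r$.*

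*Proof.* If no $j$ has $c_j=c_{j+1}\le r$, then $c_j\ge\min(j,r+1)$ for all $j$. Summing gives $\operatorname{codim}Z\ge(r+1)\ell-\binom{r+1}2$, a contradiction. So Lemma 4.1 applies with $c\le r$. □

**Corollary 4.3.** $\dim\mathcal S_r(f)\le\binom r2$.

*Proof.* Let $F$ be a family, and let $Z=\bigcup_{L\in\overline F}L^n\subseteq X^{[n]}$. This set is stable. Its general tuple spans a member of $F$, so $\operatorname{codim}Z=rn-\dim F$. If $\dim F>\binom r2$, then Corollary 4.2 with $r-1$ in place of $r$ puts that member in a vanishing space of smaller codimension. This contradicts maximality. □

### 4.2 Proof of Theorem 1.1

Consider the following conditions on $A:K^m\to V$.

* **(G1)** For $0\le j\le r$ and every vanishing space $M$ of $g$ of codimension $j$, the map $A$ sends the bases of $M$ into a component of $X^{[m-j]}$ of codimension at most $j(m-j)$.
* **(G2)** For $j\le r$ and $L\in\mathcal S_j(f)$, the space $A^{-1}(L)$ has codimension $j$.
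* **(G3)** For $j,j'\le r$ and distinct $L\in\mathcal S_j(f)$, $L'\in\mathcal S_{j'}(f)$, the space $A^{-1}(L\cap L')$ has codimension greater than $j$.

**Claim 4.4.** *Outside a hypersurface of degree at most $(2d+2r)^{3n^2+2}$, condition (G1) holds, and so do (G2) and (G3) if $m\ge r^2+2$.*

*Proof.* For (G1), put $\ell=m-j$ and let $Z$ be a component of $X^{[\ell]}$ of codimension greater than $j\ell$. For a fixed $\ell$-dimensional $M\subseteq K^m$, the maps sending the bases of $M$ into $Z$ form a set of codimension $\operatorname{codim}Z$. The space $M$ varies in dimension $j\ell$. So the union of these sets is not dense.

For fixed $L$, condition (G2) fails in codimension $m-j+1$. For a fixed pair as in (G3), maximality gives $\dim V/(L\cap L')\ge j+1$. So the induced map $K^m\to V/(L\cap L')$ has rank at most $j$ only in codimension at least $m-j$. By Corollary 4.3, the pair varies in dimension at most $r(r-1)$, which is less than $m-r$. So these failure sets are not dense either.

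It remains to bound the degree. Describe $M$ by a basis matrix $B$. Describe $L$ by a matrix $P$ of linear equations and a basis matrix $Q$, and similarly for $L'$. The closed conditions involved are $f(ABt)\equiv0$, $PQ=0$, $f(Qt)\equiv0$, and the vanishing of minors of $PA$ or of $\binom{P}{P'}A$ of size at most $r+1$. All have degree at most $\delta=2d+2r$. The other conditions are open: full rank, maximality, distinctness, and $AB$ avoiding the components of codimension at most $j\ell$.

Thus there are at most $(r+1)^2\le\delta^2$ failure sets. Each is a projection of an open subset of a closed set cut out in degree $\delta$ in at most $3n^2$ variables. The closure of such an open subset is a union of components, so Lemma 3.1 gives the bound. □

Fix $A$ as in the claim. Condition (G1) with $j=0$ shows that $g\ne0$.

For part 1, we have $\ell=m-j>\binom{j+1}2$, so $j\ell<(j+1)\ell-\binom{j+1}2$. Now apply (G1) and Corollary 4.2. The statement on slice rank follows, since preimages of vanishing spaces are vanishing spaces of no greater codimension.

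For part 2, note that $r^2+2\ge\binom{r+2}2$, so part 1 is available. By (G2) and (G3), distinct maximal spaces $L,L'$ of codimension at most $r$ satisfy
$$A^{-1}(L)\not\subseteq A^{-1}(L').\tag{2}$$
Let $L\in\mathcal S_j(f)$. If $A^{-1}(L)$ were not maximal, part 1 would put it inside $A^{-1}(L')$ for a maximal $L'$ of codimension less than $j$, contradicting (2). So our map takes values in $\mathcal S_j(g)$. It is continuous by (G2) and injective by (2).

If $M\in\mathcal S_j(g)$, part 1 gives a maximal $L$ of codimension at most $j$ with $M\subseteq A^{-1}(L)$. Maximality of $M$ forces equality, so $\operatorname{codim}L=j$. Hence the map is surjective.

Finally, let $E\subseteq\mathcal V_j(f)$ be closed. Since $E$ is projective, the set of $M\in\mathcal S_j(g)$ with $A(M)\subseteq L$ for some $L\in E$ is closed in $\mathcal S_j(g)$. For any such pair, maximality of $M$ implies that $M=A^{-1}(L)$ and that $L$ is maximal. So this closed set is the image of $E\cap\mathcal S_j(f)$, and the map is a homeomorphism. □

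### 4.3 Proof of Corollary 1.4

Suppose $f$ has slice rank greater than two. Then every irreducible quadratic factor of $f$ has rank at least five. Choose a general $A:K^5\to V$, so that (G1) holds and all these quadrics pull back to nondegenerate ones.

Suppose $g$ vanishes on a three-dimensional space $M$. By (G1), $A$ maps its bases into a component $Z\subseteq X^{[3]}$ with $c_1+c_2+c_3\le6$. By Lemma 4.1, no value at most two is repeated, so $(c_1,c_2,c_3)=(1,2,3)$.

Then $Z_1$ is a component of $X$, of projective dimension $N=n-2$. The set $Z_2$ gives a family of lines on $\mathbb P(Z_1)$ of dimension $(2n-3)-4=2N-3$. As $Z_1$ contains no linear space of codimension at most two in $V$, Theorem 3.5 shows that it is a quadric. But $A(M)\subseteq Z_1$, and a nondegenerate quadric in five variables does not vanish on a three-dimensional space. So $g$ has slice rank greater than two. The other direction is immediate. □

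## 5 Upper bounding the number of families

By Theorem 1.1, it suffices to prove Theorem 1.2 for $n\le r^2+2$. Constants in this section may therefore depend on $n$. They do not depend on $d$, $f$ or $K$. Until Section 5.4, $\operatorname{char}K$ is $0$ or greater than $d$, except that Lemma 5.1 holds in every characteristic.

For a family $F\subseteq\mathcal S_r(f)$, let $X_F=\bigcup_{L\in\overline F}L$. This is an irreducible cone in $X$. Its codimension in $V$ is $r$ if $F$ is a point, and less than $r$ otherwise. We will show that, for each $1\le c\le r$, there are $O_n(d^c)$ families with $\operatorname{codim}X_F=c$.

### 5.1 Reduced equations of small degree

Let $R=K[x_1,\dots,x_n]$. We say that $g_1,\dots,g_j\in I(Y)$ are *reduced equations* for an irreducible $Y$ of codimension $j$ if they generate the maximal ideal of the local ring $R_{I(Y)}$. Equivalently, their gradients are independent at some point of $Y$.

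**Lemma 5.1.** *In any characteristic, a $D$-defined cone $Y$ of codimension $j\ge1$ has reduced equations of degree at most $jD$.*

*Proof.* First let $\operatorname{char}K=p>0$. Put $P=I(Y)$, and let $J$ be the ideal generated by the given forms of degree at most $D$. The ring $R_P$ is regular of dimension $j$, so its maximal ideal $\mathfrak m$ is generated by some $t_1,\dots,t_j\in P$. Since $P$ is minimal over $J$, we have $\mathfrak m^N\subseteq JR_P$ for some $N$. Fix a power $q$ of $p$ with $q>N\max_i\deg t_i$, and put $\mathfrak m^{[q]}=(t_1^q,\dots,t_j^q)R_P$.

Every $u\in R$ can be written uniquely as $\sum_\omega u_\omega^q\,\omega$, where $\omega$ runs over the monomials with all exponents less than $q$. Here $\deg u_\omega\le(\deg u)/q$. The map $u\mapsto u_\omega$ is additive, and $(a^qu)_\omega=au_\omega$. We claim that
$$u\in\mathfrak m^{[q]}\iff u_\omega\in P\text{ for all }\omega.\tag{3}$$
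The direction from right to left is clear. Conversely, if $u\in\mathfrak m^{[q]}$, then $s^qu=\sum_it_i^qw_i$ for some $s\notin P$ and $w_i\in R$. Hence $su_\omega=\sum_it_i(w_i)_\omega\in P$, which proves (3).

Let $h\notin\mathfrak m^{[q]}$ be a product of as many of the given forms as possible, allowing repetitions and the empty product. It has at most $j(q-1)$ factors, because $\mathfrak m^{j(q-1)+1}\subseteq\mathfrak m^{[q]}$. By maximality, $hJ\subseteq\mathfrak m^{[q]}$, and so $h\mathfrak m^N\subseteq\mathfrak m^{[q]}$.

Next let $\tau$ be a product of as many $t_i$'s as possible subject to $u:=\tau h\notin\mathfrak m^{[q]}$. It has fewer than $N$ factors, and $t_iu\in\mathfrak m^{[q]}$ for all $i$. By (3), some $u_{\omega_0}$ lies outside $P$, while every $(t_iu)_\omega$ lies in $P$. Moreover,
$$\deg(t_iu)_\omega\le\frac{j(q-1)D+N\max_i\deg t_i}{q}<jD+1.$$
Taking the $\omega_0$-part of $t_i^qu=\sum_\omega(t_iu)_\omega^q\,t_i^{q-1}\omega$ gives
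$$t_i\,u_{\omega_0}=\sum_\omega(t_iu)_\omega\,(t_i^{q-1}\omega)_{\omega_0}.$$
Since $u_{\omega_0}$ is a unit of $R_P$, the polynomials $(t_iu)_\omega$ generate $\mathfrak m$. By Nakayama's lemma, some $j$ of them do.

For characteristic $0$, fix $n$, $D$ and $j$. Irreducible components of systems of bounded degree, and their dimensions, are uniformly first-order definable in algebraically closed fields [DS84]. So the lemma, phrased with gradients, is a first-order sentence. It holds in every positive characteristic, and hence in characteristic $0$ by compactness. □

### 5.2 A flecnode polynomial for every subvariety

**Lemma 5.2.** *There is $t=t(n)$ with the following property. Let $Y\subseteq X$ be irreducible, with reduced equations $g_1,\dots,g_j$. Then for general $x\in Y$ and every $v\in V$,*
$$g_\alpha(x+sv)\equiv0\pmod{s^{t+1}}\ \text{ for all }\alpha\quad\Longrightarrow\quad f(x+sv)\equiv0.$$

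*Proof.* Write $g_\alpha(x+sv)=\sum_ag_{\alpha,a}(x,v)s^a$, where $g_{\alpha,a}$ is homogeneous of degree $a$ in $v$. Let $E_t\subseteq Y\times V$ be the common zero set of the $g_{\alpha,a}$ with $a\le t$. Put $t_0=1$, $t_{i+1}=t_i+\mu(n,t_i)$ and $t=t_{n+1}$.

Over a general $x$, only the components of $E_t$ that dominate $Y$ are present. Let $W_{n+1}$ be one of them. Choose a chain $W_{n+1}\subseteq W_n\subseteq\dots\subseteq W_0$, with $W_i$ a component of $E_{t_i}$. All their dimensions lie between $\dim Y$ and $\dim Y+n$, so $W_i=W_{i+1}=:W$ for some $i$.

Let $P=I(W)\subseteq K[x,v]$ and $\xi=\sum_\beta v_\beta\,\partial/\partial x_\beta$. We claim that $\xi P\subseteq P$.

Take $u\in P$ and put $\mu=\mu(n,t_i)$. Over the field $\kappa=K(Y)$, the ideal $P$ gives a minimal prime of $J=(g_{\alpha,a}:a\le t_i)\subseteq\kappa[v]$. Multiplying $u$ by an element that lies in all the other minimal primes, but not in this one, puts it in $\sqrt J$. Apply Lemma 3.3 and clear denominators. The $g_{\alpha,0}=g_\alpha$ generate $I(Y)$ after inverting an element of $R\setminus I(Y)$, and no such element lies in $P$, because $W$ dominates $Y$. We obtain $e\in K[x,v]\setminus P$ with
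$$e\,u^\mu\in(g_{\alpha,a}:a\le t_i)\,K[x,v].\tag{4}$$

Suppose $\xi u\notin P$. Choose $(x,v)\in W$ at which $e$ and $\xi u$ are both nonzero. Along the line $\sigma\mapsto(x+\sigma v,v)$, the function $eu^\mu$ vanishes at $\sigma=0$ to order exactly $\mu$. On the other hand,
$$g_{\alpha,a}(x+\sigma v,v)=\sum_{b\ge0}\binom{a+b}{a}g_{\alpha,a+b}(x,v)\,\sigma^b.$$
For $a\le t_i$, this vanishes to order greater than $\mu$, since $(x,v)\in E_{t_i+\mu}$. This contradicts (4), and the claim follows.

Since $Y\subseteq X$, we have $f(x)\in P$, so $\xi^af\in P$ for all $a$. By the assumption on the characteristic,
$$f(x+sv)=\sum_{a\le d}\frac{s^a}{a!}\,\xi^af.$$
So $f(x+sv)\equiv0$ on $W$, which contains $W_{n+1}$. □

This use of Taylor's formula is the only place where the characteristic matters in the proof of Theorem 1.2.

**Lemma 5.3.** *There is $C=C(n)\ge1$ such that, for every $D$ and every $D$-defined cone $Y\subseteq X$:*

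1. *at most $C$ families $F$ have $X_F=Y$;*
2. *some form $h\notin I(Y)$ of degree at most $CD$ vanishes on every $X_F$ properly contained in $Y$.*

*Proof.* Let $j=\operatorname{codim}Y$ and $t=t(n)$. Let $\mathcal P$ be the affine space over $\mathbb Z$ that parametrizes a vector $x$ together with $j$ polynomials $G_1,\dots,G_j$ of degree at most $t$ in $n$ variables. Define a closed subscheme of $\mathcal P\times\mathrm{Gr}(n-r,n)$ by
$$\mathcal U=\{(x,G,L):x\in L,\ G_\alpha|_L=0\text{ for all }\alpha\}.$$
By generic flatness and noetherian induction, $\mathcal P$ is covered by finitely many subschemes $\Sigma\setminus\{q=0\}$ over which $\mathcal U$ is flat. Here $\Sigma$ is closed and integral, and $q$ is a polynomial on $\mathcal P$. These data depend only on $n$, $r$ and $j$, so $\deg q=O_n(1)$.

By Lemma 5.1, choose reduced equations $g_1,\dots,g_j$ for $Y$ of degree at most $jD$. Let $G^x_\alpha(v)$ be the part of $g_\alpha(x+v)$ of degree at most $t$ in $v$. The morphism $\varphi:Y\to\mathcal P$ given by $x\mapsto(x,G^x)$ has coordinates of degree at most $jD$.

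The generic point of $Y$ maps into some $\Sigma\setminus\{q=0\}$. Since $Y$ is integral, $\varphi$ factors through $\Sigma$. Put $h=q(x,G^x)$. Then $h\notin I(Y)$ and $\deg h=O_n(D)$.

Let $\mathcal U_Y$ be the pullback of $\mathcal U$ to $Y\setminus\{h=0\}$. It is flat, so *every irreducible component of $\mathcal U_Y$ dominates $Y$.* This has two consequences.

First, $\mathcal U_Y$ has $O_n(1)$ components. Indeed, they are all visible in the generic fibre, which is cut out in each chart of the Grassmannian by equations of degree at most $t$.

Second, $L\in\mathcal V_r(f)$ for every $(x,L)\in\mathcal U_Y$. For general $x$, Lemma 5.2 shows that $f$ vanishes on $x+L=L$. The points with $x$ general are dense in every component, and the condition is closed.

Now let $F$ be a family such that $X_F\subseteq Y$ and $h$ does not vanish identically on $X_F$. The closure $\overline F$ is a component of $\mathcal V_r(f)$. Choose $L\in F$ on no other component and with $h|_L\ne0$, and choose $x\in L$ with $h(x)\ne0$. Since $L\subseteq Y$, each $g_\alpha(x+v)$ vanishes for all $v\in L$, and so do its homogeneous parts in $v$. Hence $(x,L)\in\mathcal U_Y$.

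Let $W$ be a component of $\mathcal U_Y$ through $(x,L)$. Its image in $\mathcal V_r(f)$ is irreducible and contains $L$, so it lies in $\overline F$ and in no other component. Thus $W$ determines $F$. Since $W$ dominates $Y$, a general point of $Y$ lies on a member of $\overline F$. So $X_F=Y$.

This proves part 1, and shows that $h$ vanishes on every $X_F\subsetneq Y$. All these sets are cones, so we may replace $h$ by a homogeneous part that is not in $I(Y)$. □

### 5.3 Proof of Theorem 1.2

Fix $c\le r$, and let $\mathcal T$ be the finite set of cones $X_F$ of codimension $c$. Every irreducible cone is $D$-defined for some $D$. So by Lemma 5.3(1), it suffices to prove $|\mathcal T|=O_n(d^c)$. If $c=1$, the members of $\mathcal T$ are components of $X$, and there are at most $d$ of them. Assume $c\ge2$.

**Choosing the scales** Put $B=4^nn!$. We choose integers $d=D_1\le D_2\le\dots\le D_{c-1}$ such that $\rho_i=D_{i+1}/D_i\ge2n$ and
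$$B\prod_{a=i}^{j}\frac{2CD_a}{D_{i+1}}\le1\qquad\text{for all }1\le i\le j\le c-2.\tag{5}$$
The factor with $a=i$ is $2C/\rho_i$, and the other factors involve only $\rho_{i+1},\rho_{i+2},\dots$. So (5) can be met by choosing sufficiently large integers $\rho_{c-2},\dots,\rho_1$, in this order. These choices do not depend on $d$, so every $D_j$ is $O_n(d)$.

For an irreducible cone $Y\subseteq X$ of codimension $j\le c$, put
$$w(Y)=\frac{|\{T\in\mathcal T:T\subseteq Y\}|}{\deg Y}.$$
For $j<c$, call $Y$ *good* if it is $D_j$-defined. Let $M_j$ be the supremum of $w$ over all such cones of codimension $j$. Let $G_j$ be its supremum over the good ones, or $0$ if there are none. These numbers are finite, and $M_c\le1$.

**Cutting down** Let $Y$ be good of codimension $j<c$, and take $h$ from Lemma 5.3. Every $T\in\mathcal T$ contained in $Y$ lies in a component of $Y\cap\{h=0\}$. These components have codimension $j+1$ and total degree at most $CD_j\deg Y$. Hence
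$$G_j\le CD_j\,M_{j+1}.\tag{6}$$

**Moving up** The next claim handles the cones that are not good.

**Claim 5.4.** *If $Y\subseteq X$ has codimension $j<c$ and is not good, then it lies in a good cone $Y'\subseteq X$ of some codimension $i<j$ with $\deg Y'\le B\,D_{i+1}^{-(j-i)}\deg Y$.*

*Proof.* For $a\le j$, let $W_a$ be the common zero set of all forms of degree at most $D_a$ in $I(Y)$. Then $X\supseteq W_1\supseteq\dots\supseteq W_j\supseteq Y$. Let $e_a$ be the least codimension of a component of $W_a$ containing $Y$. We have $1\le e_1\le\dots\le e_j$, and $e_j<j$ because $Y$ is not good.

Let $i+1$ be the first index with $e_{i+1}<i+1$. Then $i\ge1$ and $e_i=e_{i+1}=i$. Let $Y'\supseteq Y$ be a component of $W_{i+1}$ of codimension $i$. It is also a component of $W_i$, so it is good.

Put $\nu=D_{i+1}\ge2nD_i$. Every form of degree $\nu$ that vanishes on $Y$ vanishes on $Y'$. By Theorem 3.2,
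$$\frac{(\nu/2)^{n-1-i}}{n!}\deg Y'\le H_{Y'}(\nu)\le H_Y(\nu)\le(2\nu)^{n-1-j}\deg Y.$$
Rearranging gives the claim. □

In the situation of the claim, $w(Y)\le w(Y')\deg Y'/\deg Y$. So for $j<c$,
$$M_j\le\max\Big(G_j,\ \max_{i<j}B\,D_{i+1}^{-(j-i)}G_i\Big).\tag{7}$$

**Combining the two** Put $\Pi_j=\prod_{a<j}2CD_a$ and $\gamma=\max_{j<c}G_j\Pi_j$. For $i\le j\le c-2$, inequality (5) gives
$$B\,D_{i+1}^{-(j+1-i)}\,G_i\,\Pi_{j+1}=G_i\Pi_i\cdot B\prod_{a=i}^j\frac{2CD_a}{D_{i+1}}\le\gamma.$$
By (7), it follows that $M_{j+1}\Pi_{j+1}\le\gamma$ for $j\le c-2$. We also have $M_c\Pi_c\le\Pi_c$. So (6) gives, for every $j<c$,
$$G_j\Pi_j\le\tfrac12M_{j+1}\Pi_{j+1}\le\tfrac12\max(\gamma,\Pi_c).$$
Since $\gamma$ is finite, this forces $\gamma\le\Pi_c$.

Finally, every component of $X$ is good, and their degrees add up to at most $d$. Therefore $|\mathcal T|\le d\,G_1\le d\,\Pi_c=O_n(d^c)$. □

### 5.4 Tightness and small characteristic

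Let $d\ge3$ be invertible in $K$, and take
$$f=\sum_{i=1}^ry_i^d+\sum_{i=1}^rz_i^d.$$
Suppose $f$ vanishes on $\{z=Uy\}$, where $U$ is an invertible matrix. A first-order deformation of this vanishing space is a tuple of linear forms $l_1,\dots,l_r$ with $\sum_iz_i^{d-1}l_i(z)=0$. The monomials $z_i^{d-1}z_j$ are distinct, so all $l_i$ are zero. Hence the space is rigid.

We may take for $U$ any monomial matrix whose nonzero entries satisfy $\zeta^d=-1$. This gives $r!\,d^r$ rigid spaces. Since binary forms split into linear factors, $f$ even has a $\Sigma\Pi\Sigma(r)$ circuit.

If $\operatorname{char}K=p$ and $d=p+1$, this $f$ is the classical Hermitian form. We may then take $U=\zeta U'$, for a fixed $\zeta$ with $\zeta^d=-1$ and any unitary matrix $U'$ over $\mathbb F_{p^2}$. This gives $(1+o(1))\,d^{r^2}$ rigid spaces as $p\to\infty$.

For an upper bound in any characteristic, use Theorem 1.1 to assume $n\le r^2+2$. The Grassmannian is covered by $\binom nr$ charts of dimension $r(n-r)\le2r^3$. In each, $\mathcal V_r(f)$ is cut out in degree at most $d$. By Lemma 3.1, there are $O_r(d^{2r^3})$ families.

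## 6 Computing vanishing spaces from a black box

### 6.1 Proof of Theorem 1.3

Put $m=r^2+2$ and $\Delta=(2d+2r)^{3n^2+2}$. If $n\le m$, interpolate $f$ and apply Step 3 below to $f$ itself. Otherwise run the full algorithm.

**Algorithm 1** Computing rigid vanishing spaces and slice rank

1. Fix a set $S$ of $2^{n+1}n\Delta$ field elements, passing to an extension if $\mathbb F$ is finite. Sample vectors $a_1,\dots,a_n$ with independent uniform entries from $S$. Let $A=(a_1,\dots,a_m)$, and $A_i=(a_1,\dots,a_m,a_i)$ for $i>m$.
2. Interpolate $g(x)=f(Ax)$ and all the forms $g_i(x,y)=f(Ax+ya_i)$.
3. For each $j\le r$ and each $j$-subset $I\subseteq[m]$, write down the equations on a matrix $U$ which say that $g$ vanishes on $\{x_I=Ux_{[m]\setminus I}\}$. Find all isolated solutions, keeping each space only in the first chart that contains it. For the least $j$ for which some system is solvable, if there is one, also find one solution.
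4. For each space $M=\{x_I=Ux_{[m]\setminus I}\}$ found, and each $i>m$, solve for $u_i\in K^I$ such that $g_i$ vanishes on $\{x_I=Ux_{[m]\setminus I}+u_iy\}$.
5. For each such $M$, output the space given, in coordinates with respect to $a_1,\dots,a_n$, by
$$x_I=Ux_{[m]\setminus I}+\sum_{i>m}u_ix_i.$$

**Correctness** By the Schwartz–Zippel lemma, with probability at least $1-2^{-n}$, the $a_i$ form a basis and the conclusions of Theorem 1.1 hold for $A$ and for every $A_i$. Assume this.

Every space $M$ found in Step 3 is maximal, since it is rigid or has least codimension. So $M=A^{-1}(L)$ for a unique $L\in\mathcal S_j(f)$. This correspondence preserves codimension and is a homeomorphism. It therefore matches rigid spaces with rigid spaces, and spaces of least codimension with spaces of least codimension. It remains to show that Steps 4 and 5 recover $L$.

The space $A_i^{-1}(L)$ has codimension $j$ and meets $\{y=0\}$ in $M$. So it has the form sought in Step 4, and a solution exists.

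Conversely, let $M'$ be the space given by any solution. By part 1 of Theorem 1.1 for $A_i$, we have $M'\subseteq A_i^{-1}(L')$ for some maximal $L'$ of codimension at most $j$. Setting $y=0$ gives $M\subseteq A^{-1}(L')$. Maximality of $M$ and part 2 for $A$ give $L'=L$. Hence $M'=A_i^{-1}(L)$, and the solution $u_i$ is unique.

The space output in Step 5 has dimension $n-j$ and is spanned by the subspaces $A_i(A_i^{-1}(L))$ of $L$. So it equals $L$.

**Running time** The sampled numbers have $\mathrm{poly}(n,b,\log d)$ bits. Each interpolation uses at most $(d+1)^{m+1}$ queries, and the resulting coefficients have $\mathrm{poly}(n,b,d)$ bits. The systems in Step 3 have at most $rm$ unknowns. By Theorem 3.4, they are solved in time $\mathrm{poly}(n,b)\cdot d^{\mathrm{poly}(r)}$. This also bounds the number of spaces found and the size of their descriptions.

In Step 4, each system has at most $r$ unknowns and is defined over the field in which $M$ is given. That field is perfect, so the unique solution lies in it. Thus no tower of extensions builds up as $i$ varies. Theorem 3.4 again gives the stated bound. □

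### 6.2 The spaces $\mathcal S'_r(f)$ are rigid

We use the terminology of [SSV25, Section 4].

**Claim 6.1.** *Let $f$ be computed over $\mathbb C$ by a $\Sigma\Pi\Sigma(k)$ circuit $\Phi$. If $\mathcal S'_r(f)$ is finite, as in [SSV25, Theorem 4.1], then all its members are rigid.*

*Proof.* It suffices to show that $\mathcal S'_r(f)$ is open in $\mathcal S_r(f)$. Let $L\in\mathcal S_r(f)$, and let $W$ be a space of linear forms vanishing on $L$ with $\dim W\le r-2$. By maximality of $L$, the polynomial $f\bmod W$ is nonzero and is not a product of linear forms. So $W$ is crashing exactly when $\operatorname{rank}(\operatorname{sim}(\Phi\bmod W))\le\theta$, for a fixed threshold $\theta$ depending on $\dim W$.

This is a finite union of closed conditions on $W$. To specify one of them:

* choose some gates, and require a chosen factor of each to lie in $W$;
* choose disjoint tuples of factors, with one factor from each remaining gate, and require the members of each tuple to be pairwise dependent modulo $W$;
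* require the other factors of the remaining gates to span at most $\theta$ dimensions modulo $W$.

Since Grassmannians are projective, the set of $L\in\mathcal S_r(f)$ admitting such a $W$ is closed. Its complement is $\mathcal S'_r(f)$. □

## 7 Future Work

The example of Section 5.4 shows that $C_r\ge r!$. Can one take $C_r=r^{O(r)}$? Can the running time be reduced to $\mathrm{poly}(n,b)\cdot d^{O(r)}$, in line with the size of the output? In small characteristic, our results place the optimal counting exponent between $r^2$ and $2r^3$. We have not tried to optimize the number of variables in Theorem 1.1 for large $r$.

For depth-4 circuits of bounded bottom fan-in, the natural replacement for a vanishing space is a subvariety of bounded degree and codimension. It would be interesting to extend all three theorems to that setting.
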